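\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{A}

\let\Pr\relax
\DeclareMathOperator\Pr{\mathbb{P}}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\cyc{cyc}
\DeclareMathOperator\diag{diag}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\calE}{{\mathcal E}}

\title{\textbf{The Optimal Function-Free Prefactor for Finite State Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential moment of a sum $\sum_{k=1}^n f(X_k)$ along a finite irreducible Markov chain is governed by the $n$-th power of a Perron-Frobenius eigenvalue. We determine the smallest prefactor that turns this into an upper bound valid for all functions $f$ at once. It is finite for every $n$ exactly when all holding probabilities are positive, and then it has order $n^\beta$. The exponent $\beta$ depends only on the transition graph, and is given by a linear program that counts cycles of random maps. It need not be an integer: it equals $10/3$ for a chain on eight states, and every rational fractional part occurs. A weighted version of the program gives the best prefactor up to any horizon of at least the number of states, within a factor that depends only on that number. The prefactor is bounded exactly when every transition can be undone in one step. For such chains, reversible or not, we obtain a Chernoff bound with the exact large deviations rate and an explicit constant.
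\end{abstract}

\section{Introduction}

Consider a Markov chain $(X_k)_{k\ge 0}$ on a set $S$ of $s\ge 2$ states, with irreducible transition matrix $P$ and stationary distribution $\pi$. We write $\Pr_q$ for its law when $X_0\sim q$. Given $f:S\to\R$, let $S_n:=\sum_{k=1}^n f(X_k)$, and let $\Lambda(f)$ be the logarithm of the spectral radius of the tilted matrix $P(x,y)e^{f(y)}$. The multiplicative ergodic theorem, see~\cite{BM00} and~\cite{KM03}, says that
\[
\Lambda_n(f):=\frac1n\log\E_q\left[e^{S_n}\right]\to\Lambda(f),\quad\text{as } n\to\infty .
\]
We ask how uniform this convergence is in the function $f$. That is, we ask for the size of
\[
M_n:=\sup_{f:S\to\R}\ \max_{x\in S}\ \E_x\left[e^{S_n}\right]e^{-n\Lambda(f)} .
\]

The question is suggested by the work of~\cite{MA19}. They fix $f$, and under conditions that tie $f$ to the positivity pattern of $P$ they prove a Chernoff bound, and an ergodic theorem uniform over the multiples $\theta f$, both with a constant $K(P,f)$. They also remark that for a positive matrix $P$ this constant is at most $\max_{x,y,z}P(x,z)/P(y,z)$, in which $f$ does not appear. A prefactor free of $f$ is what one needs when the rewards are noisy with unknown laws, or when the event of interest is a convex set of empirical measures.

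\subsection{Uniform Multiplicative Ergodic Theorem}

Two situations are known in which $M_n$ stays bounded. One is that of positive matrices, where the eigenvector argument goes back at least to~\cite{INN85}. The other is that of reversible chains with positive holding probabilities, where the tilted matrix can be symmetrized as in~\cite{LP04}. For general chains, the bounds with the exact rate that we know of lose a power of $n$ which grows with the number of states. This is so for the counting method of~\cite{DLS81}, for the local time estimates of~\cite{BHK07} in continuous time, and for the Schur form estimate of~\cite{Henrici62}. The last one, used recently by~\citet[Lemma 4.1]{BKW26}, gives $M_n=O(n^{s-1})$ under the following assumption, which we will see is necessary.

\begin{assumption}
$P(x,x)>0$ for every $x\in S$.
\end{assumption}

Let $G$ be the directed graph with an arc $(x,y)$ whenever $P(x,y)>0$. A \emph{path} is a sequence $\gamma=(x_1,\dots,x_k)$ of $k\ge1$ distinct states with $P(\gamma):=\prod_{i<k}P(x_i,x_{i+1})>0$, and $U_\gamma$ is the set of its states. For a map $\phi:U\to U$ on a nonempty set $U\subseteq S$, put $P(\phi):=\prod_{x\in U}P(x,\phi(x))$, and let $\cyc(\phi)\ge1$ be the number of cycles of $\phi$, fixed points included. We call a random map $\Psi:U\to U$ \emph{balanced} if $P(\Psi)>0$ almost surely and
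\[
\E\,|\Psi^{-1}(y)|=1,\quad\text{for every } y\in U .
\]
Under A1 the identity map is balanced, and we define
\[
c(U):=\min_{\Psi\text{ balanced on }U}\E[\cyc(\Psi)],
\qquad
\beta:=\max_{\gamma}\,c(U_\gamma)-1 .
\]
A deterministic balanced map is a permutation, so $c(U)$ is a fractional version of the least number of cycles of $G$ that partition $U$. It resembles the relaxation of~\cite{HK70} for the traveling salesman problem. Being the value of a linear program with integer data, it is rational.

\begin{theorem}\label{thm:main}
Let $P$ be an irreducible stochastic matrix satisfying A1. There are constants $C_1,C_2>0$, depending only on $P$, such that
\[
C_1n^\beta\le M_n\le C_2n^\beta,\quad\text{for all } n\ge1 .
\]
Consequently, for any initial distribution of full support,
\[
\sup_{f:S\to\R}|\Lambda_n(f)-\Lambda(f)|=\frac{\beta\log n+O(1)}{n}.
\]
If A1 fails, then $M_n=\infty$ for infinitely many $n$.
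\end{theorem}

We derive this from an estimate which is also uniform in $P$. Define
\begin{align*}
\kappa_n(U)&:=\max_{\Psi\text{ balanced on }U}\exp\E\left[\log\left(P(\Psi)\,n^{-\cyc(\Psi)}\right)\right],\\
\Gamma_n&:=\max_{x_0\in S,\ \gamma=(x_1,\dots,x_k)}\ \frac{P(x_0,x_1)P(\gamma)}{n\,\kappa_n(U_\gamma)} .
\end{align*}

\begin{theorem}\label{thm:weighted}
Let $P$ be an irreducible stochastic matrix satisfying A1. Then
\[
(12s^2)^{-s}\,\Gamma_n\le\max_{1\le m\le n}M_m\le 10\,s\cdot s!\;\Gamma_n,\quad\text{for all } n\ge s,
\]
and the upper bound holds for all $n\ge1$.
\end{theorem}

\begin{remark}
If $P$ is positive, we may take for $\Psi$ the cyclic permutation that closes $\gamma$. This gives $\Gamma_n\le\max_{x,y,z}P(x,z)/P(y,z)$. The constant of~\cite{MA19} thus comes from one feasible point of the program.
\end{remark}

\subsection{The Exponent}

For one fixed matrix, the Jordan form allows only integer powers of $n$. The worst function $f$ changes with $n$, however, and this produces other exponents. Call an arc $(x,y)$ of $G$ \emph{one-way} if $P(y,x)=0$.

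\begin{theorem}\label{thm:beta}
For irreducible stochastic matrices satisfying A1, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\beta$ is at most $s-2$, and at most the largest number of one-way arcs on a path. It is $0$ if there is no one-way arc, and at least $1$ otherwise.
\item There is a chain on eight states with $\beta=10/3$. Every rational number in $[0,1)$ is the fractional part of $\beta$ for some chain.
\item If any two states are joined by an arc in at least one direction, then $\beta+1$ is the largest size of a set of states that contains no cycle of $G$ other than loops. Computing $\beta$ from $G$ is NP-hard.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that all one-way arcs point to the same state, as for a random walk on an undirected graph with resets to its origin. Then $\beta\le1$, however many states there are.
\end{remark}

In particular $M_n$ is bounded if and only if A1 holds and there is no one-way arc. Detailed balance is not needed, and its failure has an explicit price. Write $\bar\gamma$ for the reversal of a path, and let
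\[
\calE:=\max_{\gamma=(x_1,\dots,x_k)}\log\frac{\pi(x_1)P(\gamma)}{\pi(x_k)P(\bar\gamma)},
\qquad
\|q/\pi\|^2:=\sum_x\frac{q(x)^2}{\pi(x)} .
\]
The quantity $\calE$ is the largest entropy production along a self-avoiding path, and it vanishes exactly for reversible chains.

\begin{theorem}\label{thm:twoway}
Let $P$ be an irreducible stochastic matrix satisfying A1, with no one-way arc. Then for all $f$, $q$ and $n\ge1$,
\[
\E_q\left[e^{S_n}\right]\le\frac{e^{\calE/2}\,\|q/\pi\|}{\min_xP(x,x)}\,e^{n\Lambda(f)} .
\]
The coefficient $1/2$ of $\calE$ cannot be replaced by a smaller absolute constant.
\end{theorem}

\begin{remark}
In continuous time the holding probabilities drop out, see Corollary~\ref{cor:cont}. The inequality of~\cite{Wu00} has the prefactor $\|q/\pi\|$, but its rate is that of the symmetrized generator. The factor $e^{\calE/2}$ buys the exact rate.
\end{remark}

\subsection{Chernoff Bound}

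Let $Y_1,Y_2,\dots$ be noisy observations of the chain. By this we mean that they are independent given the chain, and that $Y_k$ has a finitely supported law $\lambda_{X_k}$ on $\R$. Put
\[
f_\theta(x):=\log\sum_ye^{\theta y}\lambda_x(y),
\qquad
\Lambda^*(\mu):=\sup_{\theta\ge0}\,\{\theta\mu-\Lambda(f_\theta)\} .
\]
Above the stationary mean, $\Lambda^*$ is the large deviations rate function of the sample mean. The noiseless case is $Y_k=f(X_k)$, for which $f_\theta=\theta f$. Further, let $\nu_n$ be the empirical measure of $X_1,\dots,X_n$, with rate function $I(\nu):=\sup_f\{\nu(f)-\Lambda(f)\}$.

\begin{theorem}\label{thm:chernoff}
Let $P$ be an irreducible stochastic matrix satisfying A1.
\begin{enumerate}[label=(\alph*)]
\item The smallest constant $K$ such that
\begin{equation}\label{eq:chernoff}
\Pr_q\left(\frac1n\sum_{k=1}^nY_k\ge\mu\right)\le Ke^{-n\Lambda^*(\mu)}
\end{equation}
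for all $q$, $\mu$ and $(\lambda_x)_{x\in S}$ is exactly $M_n$. This remains so if only $\{0,1\}$-valued observations are allowed.
\item For every closed convex set $F$ of probability vectors,
\[
\Pr_q(\nu_n\in F)\le M_ne^{-n\inf_{\nu\in F}I(\nu)} .
\]
\item Let $K_n$ be the smallest constant in~\eqref{eq:chernoff} for noiseless observations. Then $C_3n^{\beta-1}\le K_n\le C_2n^\beta$ for some $C_3=C_3(P)>0$. Both orders occur among chains with one and the same graph.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) extends the IID inequality of~\cite{Csiszar84}. The Markov version of~\cite{Cerf22} takes an infimum over the starting state, whereas here the start is arbitrary. When there is no one-way arc, the constant of Theorem~\ref{thm:twoway} can be used in both~\eqref{eq:chernoff} and (b).
\end{remark}

\begin{remark}
By (c), the order of $K_n$ is not a function of the graph. We do not determine it for each individual $P$.
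\end{remark}

\subsection{Organization of Paper}

Section~\ref{sec:tools} expands the generating function of the exponential moments over paths and maps. Section~\ref{sec:main} proves Theorems~\ref{thm:weighted} and~\ref{thm:main}, and Section~\ref{sec:beta} proves Theorems~\ref{thm:beta} and~\ref{thm:twoway}. The tail bounds are in Section~\ref{sec:chernoff}, and continuous time is treated in Section~\ref{sec:cont}. Two renewal arguments are deferred to the appendices.

\section{Generating Functions of Tilted Matrices}\label{sec:tools}

We write $\rho(\cdot)$ for the spectral radius, $A_U$ for the principal submatrix of $A$ on $U$, and $p$ for the smallest positive entry of $P$. Empty determinants equal $1$. For $d:S\to[0,\infty)$ let
\[
A:=P\diag(d),\qquad d(U):=\prod_{x\in U}d(x),\qquad R_x(t):=\sum_{m\ge1}t^m(A^m\one)(x).
\]
If $d=e^f$, then $\E_x[e^{S_n}]=(A^n\one)(x)$. So $M_n$ is the best constant in
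\begin{equation}\label{eq:Mn}
(A^n\one)(x)\le M_n\,\rho(A)^n ,
\end{equation}
and when $M_n$ is finite this inequality extends by continuity to vectors $d$ with zero entries. It is homogeneous in $d$, and unless we say otherwise we normalize $\rho(A)=1$. Since no diagonal entry of $A$ exceeds $\rho(A)$, under A1 we then have
\begin{equation}\label{eq:dbound}
d(x)\le1/P(x,x)\le1/p .
\end{equation}
For $d>0$, let $v$ be a positive right eigenvector of $A$. The tilted chain has the stochastic matrix
\begin{equation}\label{eq:Q}
Q(x,y):=P(x,y)\,d(y)\,v(y)/v(x),
\end{equation}
and $I-tQ$ has the same principal minors as $I-tA$.

\subsection{Paths and Maps}

The first lemma is the classical loop erasure expansion, see~\citet[Chapter 9]{LL10}. Put $Z_m(x,y):=d(x)A^{m-1}(x,y)$, so that $A^m=PZ_m$, and
\[
H_U(t):=\frac{\det(I-tA_{S\setminus U})}{\det(I-tA)} .
\]

\begin{lemma}\label{lem:paths}
The power series $H_U$ has nonnegative coefficients, and for $|t|<1$
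\begin{align}
\sum_{m\ge1}t^mZ_m(x,y)&=\sum_{\gamma\text{ from }x\text{ to }y}P(\gamma)\,t^{|U_\gamma|}d(U_\gamma)H_{U_\gamma}(t),\label{eq:Z}\\
R_{x_0}(t)&=\sum_{\gamma=(x_1,\dots,x_k)}P(x_0,x_1)P(\gamma)\,t^kd(U_\gamma)H_{U_\gamma}(t).\label{eq:R}
\end{align}
\end{lemma}
\begin{proof}
Cut a walk from $x_1=x$ to $y$ at its last visit to $x_1$. Call the next state $x_2$, cut at the last visit to $x_2$, and continue. This encodes the walk bijectively by a path $\gamma$ and, for each $i$, a closed walk at $x_i$ inside $V_i:=S\setminus\{x_1,\dots,x_{i-1}\}$. By Cramer's rule these closed walks have the generating function
\[
(I-tA_{V_i})^{-1}(x_i,x_i)=\frac{\det(I-tA_{V_{i+1}})}{\det(I-tA_{V_i})} .
\]
The product over $i$ telescopes to $H_{\{x_1,\dots,x_k\}}(t)$, for any sequence of distinct states. This gives the nonnegativity and~\eqref{eq:Z}. Then~\eqref{eq:R} follows from $A^m=PZ_m$.
\end{proof}

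The equality case of the second lemma is a form of the matrix-tree theorem, compare~\cite{Forman93}. The inequality lets us discard all states off a given path. Products over $\sigma$ run over the cycles of the map in question.

\begin{lemma}\label{lem:maps}
Let $Q$ be a stochastic matrix on a finite set $V$, let $U\subseteq V$ be nonempty, and let $0\le t<1$. Then
\[
\det(I-tQ)\ge\det(I-tQ_{V\setminus U})\sum_{\phi:U\to U}Q(\phi)\prod_{\sigma}\left(1-t^{|\sigma|}\right),
\]
with equality if $U=V$.
\end{lemma}
\begin{proof}
Draw $\Phi(x)\sim Q(x,\cdot)$ independently for $x\in V$. The zero-one matrix of $\Phi$ has independent rows and mean $Q$. Its principal submatrix on $W\subseteq V$ can be put in block triangular form, with a cyclic permutation matrix for each cycle of $\Phi$ inside $W$, and zeros as the remaining diagonal blocks. As the determinant is linear in each row,
\[
\det(I-tQ_W)=\E\prod_{\sigma\subseteq W}\left(1-t^{|\sigma|}\right).
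\]
For $W=V$ this is the equality. For the inequality, restrict that expectation to the event $\Phi(U)\subseteq U$. On this event every cycle lies in $U$ or in $V\setminus U$, and the restrictions of $\Phi$ to these two sets are independent.
\end{proof}

\subsection{From the Generating Function to Its Coefficients}

Part (a) below uses the argument of~\cite{LT84} for the Kreiss matrix theorem.

\begin{lemma}\label{lem:coef}
Let $A\ge0$ be an $s\times s$ matrix with $\rho(A)=1$, and let $x\in S$.
\begin{enumerate}[label=(\alph*)]
\item If $n\ge1$ and $t=n/(n+1)$, then $(A^n\one)(x)\le3.5\,s\,R_x(t)/n$.
\item If $n\ge s$, $N=\lfloor n/s\rfloor$ and $t=2^{-1/N}$, then $R_x(t)\le3^s\sum_{m=1}^n(A^m\one)(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $g(\omega):=\operatorname{Re}R_x(te^{i\omega})$, so that $|g|\le R_x(t)$. The function $R_x$ is a ratio of polynomials of degree at most $s$. Hence each level set of $g$ is the zero set of a trigonometric polynomial of degree at most $s$. Unless $g$ is constant, it takes every value at most $2s$ times in a period, so its total variation is at most $4sR_x(t)$. Integrating by parts, with $\pi=3.14\ldots$ in this proof,
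\[
t^n(A^n\one)(x)=\frac1\pi\int_0^{2\pi}g(\omega)\cos(n\omega)\,d\omega\le\frac{4s}{\pi n}R_x(t).
\]
Finally $t^{-n}\le e$ and $4e/\pi<3.5$.

(b) The eigenvalues of $B:=t^NA^N$ have modulus at most $1/2$. So the coefficients of $\chi(z):=\det(I-zB)$ have absolute sum at most $(3/2)^s$, and $|\chi(1)|\ge2^{-s}$. The series $\chi(z)\sum_iz^iB^i$ is the adjugate of $I-zB$, and has no term of degree $s$ or more. Setting $z=1$ gives $(I-B)^{-1}=\sum_{i=0}^{s-1}b_iB^i$ with $|b_i|\le3^s$. Now insert this in
\[
\sum_{m\ge1}t^mA^m=\Big(\sum_{j=1}^Nt^jA^j\Big)(I-B)^{-1} .
\]
Each power $A^m$ with $1\le m\le sN\le n$ appears once.
\end{proof}

\section{Optimal Prefactor}\label{sec:main}

The two halves of Theorem~\ref{thm:weighted} are dual to each other. Balanced maps remove the unknown eigenvector from the upper bound, and the multipliers of the balance constraints produce a nearly worst function.

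\subsection{Upper Bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:weighted}]
Let $d>0$, let $Q$ be as in~\eqref{eq:Q}, and let $t=n/(n+1)$. Fix a set $U$ of size $k$. Since $1-t^{|\sigma|}\ge1-t=t/n$ and $\cyc(\phi)\le k$, Lemma~\ref{lem:maps} gives
\[
\frac1{H_U(t)}\ge t^k\max_{\phi:U\to U}Q(\phi)\,n^{-\cyc(\phi)} .
\]
If $\Psi$ is balanced on $U$, then $\E\sum_{x\in U}h(\Psi(x))=\sum_{x\in U}h(x)$ for every function $h$. Using this for $h=\log d$ and $h=\log v$, we find that $v$ cancels:
\[
\E\log Q(\Psi)=\E\log P(\Psi)+\log d(U).
\]
A maximum is at least a geometric mean, and therefore
\[
t^kd(U)H_U(t)\le1/\kappa_n(U).
\]
Every term of~\eqref{eq:R} is thus at most $n\Gamma_n$. There are at most $e\cdot s!$ paths and $3.5e<10$, so Lemma~\ref{lem:coef}(a) yields $M_n\le10\,s\cdot s!\,\Gamma_n$. The same bound holds for $M_m$ with $m\le n$, because $\cyc\ge1$ makes $\Gamma_n$ nondecreasing in $n$.
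\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:weighted}]
Let $x_0$ and $\gamma$ attain $\Gamma_n$, and put $U=U_\gamma$. The number $\log\kappa_n(U)$ is the value of a feasible and bounded linear program in the law of $\Psi$. By duality,
\[
\log\kappa_n(U)=\min_{h\in\R^U}\ \max_{\phi:P(\phi)>0}\Big\{\log\big(P(\phi)n^{-\cyc(\phi)}\big)+\sum_{y\in U}h(y)\big(|\phi^{-1}(y)|-1\big)\Big\} .
\]
(In this form $\kappa_n$ is analogous to the capacity of a polynomial in~\cite{Gurvits08}.) Let $w=e^h$ for a minimizer $h$. Then
\begin{equation}\label{eq:dual}
P(\phi)\prod_{x\in U}\frac{w(\phi(x))}{w(x)}\le\kappa_n(U)\,n^{\cyc(\phi)},\quad\text{for all }\phi:U\to U .
\end{equation}
Set $d=0$ outside $U$, and for $x,y\in U$ set
\[
d(x):=\frac{w(x)}{\sum_{z\in U}P(x,z)w(z)},\qquad Q(x,y):=d(x)P(x,y)\frac{w(y)}{w(x)} .
\]
The matrix $Q$ is stochastic on $U$. It has the form~\eqref{eq:Q} with $v=w/d$, so it is similar to $A_U$. The columns of $A$ outside $U$ vanish, and hence $\rho(A)=1$ and $H_U(t)=1/\det(I-tQ)$.

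Take $N$ and $t$ as in Lemma~\ref{lem:coef}(b). Then $t\ge1/2$ and $1-t\le1/N\le2s/n$, so that
\[
n\left(1-t^{|\sigma|}\right)\le2s|\sigma|\le(2s)^{|\sigma|} .
\]
There are at most $s^s$ maps of $U$, and the cycles of each have total length at most $s$. The equality in Lemma~\ref{lem:maps} and~\eqref{eq:dual} now give
\[
\det(I-tQ)\le(2s^2)^s\,d(U)\,\kappa_n(U).
\]
Keeping only the term of $\gamma$ in~\eqref{eq:R}, we get $R_{x_0}(t)\ge(4s^2)^{-s}\,n\Gamma_n$. On the other hand, Lemma~\ref{lem:coef}(b) and~\eqref{eq:Mn} give $R_{x_0}(t)\le3^sn\max_{m\le n}M_m$.
\end{proof}

\subsection{The Order of Growth}

To pass from $\max_{m\le n}M_m$ to $M_n$ we need the following lemma, proved in Appendix~\ref{app:mono}.

\begin{lemma}\label{lem:mono}
Under A1 there is $\epsilon=\epsilon(P)>0$ such that $M_n\ge\epsilon M_m$ whenever $1\le m\le n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
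Balanced maps satisfy $p^s\le P(\Psi)\le1$, so $p^sn^{-c(U)}\le\kappa_n(U)\le n^{-c(U)}$. Also $p^s\le\max_{x_0}P(x_0,x_1)P(\gamma)\le1$ for every path. Thus
\[
p^sn^\beta\le\Gamma_n\le p^{-s}n^\beta .
\]
The bounds on $M_n$ follow from Theorem~\ref{thm:weighted} and Lemma~\ref{lem:mono}, together with $M_n\ge1$ for $n<s$.

Let $q_0:=\min_xq(x)>0$ and $d=e^{f-\Lambda(f)}$. The number $a:=\max_x(A^n\one)(x)$ is at least $\rho(A)^n=1$, its supremum over $f$ is $M_n$, and
\[
q_0\,a\le e^{n(\Lambda_n(f)-\Lambda(f))}\le a .
\]
Hence $n\sup_f|\Lambda_n(f)-\Lambda(f)|$ is within $\log(1/q_0)$ of $\log M_n$.

Suppose finally that $P(x,x)=0$, and let $\ell\ge2$ be the length of a shortest cycle through $x$. For $f=\theta\one_{\{x\}}$ with $\theta>0$ we have $S_n\le\theta\lceil n/\ell\rceil$, so $\Lambda(f)\le\theta/\ell$. Started just before $x$ on that cycle, the chain has $S_n=\theta\lceil n/\ell\rceil$ with probability at least $p^n$. Letting $\theta\to\infty$ shows that $M_n=\infty$ whenever $\ell$ does not divide $n$.
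\end{proof}

\section{The Exponent}\label{sec:beta}

\subsection{Possible Values}

\begin{lemma}\label{lem:c}
Assume A1.
\begin{enumerate}[label=(\alph*)]
\item $c(U)=1$ if $U$ is the set of states of a cycle of $G$, or of a path without one-way arcs.
\item $c(U)\le\sum_ic(U_i)$ for every partition $(U_i)$ of $U$. Equality holds for the partition into strongly connected components of the graph induced on $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a cycle use the cyclic permutation. For a path, choose one of its ends by a fair coin, fix that end, and move every other state one step towards it. This map is balanced and has one cycle.

(b) For the inequality, combine balanced maps of the parts. For the equality, note that the mean of a balanced map is a doubly stochastic matrix, so it carries equal mass into and out of any subset of $U$. No mass leaves the set of states reachable within $U$ from a given $y$, so none enters it. Hence $\Psi$ almost surely preserves every component, and its restrictions are balanced.
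\end{proof}

\begin{example}\label{ex:block}
For $m\ge3$, a \emph{block} has the states $0,1,\dots,m$, all loops, the arcs $0\to1\to\dots\to m$, and the two back arcs $1\to0$ and $m\to1$. It is a $2$-cycle and an $m$-cycle sharing the state $1$. We claim that its value of $c$ is
\[
c_m:=2-2/m .
\]
By conservation of mass, a balanced map uses both arcs of the $2$-cycle with a common probability $a$, and all arcs of the $m$-cycle with a common probability $b$. At the state $1$ we see that $a+b\le1$. The mean number of fixed points is $m+1-2a-mb$. By the union bound, the whole $m$-cycle is present with probability at least $\max\{0,mb-m+1\}$. So
\[
\E[\cyc(\Psi)]\ge m-1+2b-\min\{mb,m-1\}\ge c_m ,
\]
the middle expression being smallest at $b=1-1/m$.

For equality, pick $J$ uniformly from $\{1,\dots,m\}$, and let the other states of the $m$-cycle follow that cycle. If $J=1$, send $1$ to $0$ and fix $0$. If $J=2$, fix $2$ and send $0$ to $1$. If $J\ge3$, fix $J$ and $0$. This map is balanced, with $a=1/m$ and $b=1-1/m$. It has one cycle if $J\le2$, and two otherwise.
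\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
(a) We have $c(U)\le|U|$, and $c(S)\le s-1$ because $G$ has a cycle of length at least two. So $\beta\le s-2$. Cutting a path at its one-way arcs and applying Lemma~\ref{lem:c} gives the second bound. If $(x,y)$ is one-way, then $c(\{x,y\})=2$.

(b) Arrange $j\ge2$ copies of the block in a ring, with an arc from the state $m$ of each block to the state $0$ of the next. We show that
\begin{equation}\label{eq:ring}
\beta+1=\max\{m+(j-1)c_m,\ 2(m-1)+(j-2)c_m\} .
\end{equation}

A block is entered only through $0$ and then $1$, and is left only from $m$. A path using the arc $m\to1$ therefore stays in one block. A path using $1\to0$ ends at $0$, and it either starts at $1$ or uses $m\to1$. So paths with a back arc have $c\le m+1$, which is less than the right side of~\eqref{eq:ring}.

Every other path runs along an interval $U$ of the ring. If $U=S$, then $c(U)=1$. Otherwise each cycle inside $U$ lies in one block, because a cycle around the ring visits all states. By Lemma~\ref{lem:c}(b), $c(U)$ is then the sum of the contributions of the blocks. There are two cases.
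\begin{itemize}
\item If $S\setminus U$ lies in one block, then $c(U)\le m+(j-1)c_m$. Equality holds when only the state $1$ of that block is omitted.
\item Otherwise $U$ consists of at most $j-2$ full blocks and at most two proper subintervals of blocks. Each subinterval has $c\le m-1$, since the two with $m$ states contain a cycle of length at least two. The second term of~\eqref{eq:ring} is attained by $\{2,\dots,m\}$, followed by $j-2$ full blocks and by $\{0,\dots,m-1\}$.
\end{itemize}
This proves~\eqref{eq:ring}. For $m=3$ and $j=2$ there are eight states and $\beta=10/3$. For $m=2r\ge4$ the second term is the larger one, and $\beta\equiv-(j-2)/r\pmod1$.

(c) We use the theorem of~\cite{Camion59}, in the form found in~\cite{BG09}: a strongly connected digraph on at least two vertices, in which any two vertices are adjacent, has a Hamiltonian cycle. By Lemma~\ref{lem:c}, $c(U)$ is then the number of strongly connected components of $U$. One state from each component forms a set with no cycle other than loops. Conversely, such a set induces a transitive tournament, so it is the set of states of a path, and its value of $c$ is its size.

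Given a connected undirected graph on $\{1,\dots,s\}$, take all arcs $(x,y)$ with $x\le y$, and add $(y,x)$ when $\{x,y\}$ is an edge. The result is strongly connected, and its sets without cycles other than loops are the independent sets of the given graph. Thus $\beta+1$ is the independence number, which is NP-hard to compute.
\end{proof}

\subsection{Chains Without One-Way Arcs}

Comparing self-avoiding paths with their reversals is an idea used by~\cite{MN13} for ratios of stationary probabilities. Here it applies at every time and to every tilt.

\begin{proof}[Proof of Theorem~\ref{thm:twoway}]
Let $d=e^{f-\Lambda(f)}$ and $p_0:=\min_xP(x,x)$. In~\eqref{eq:Z}, the series that multiplies $P(\gamma)$ has nonnegative coefficients and is the same for $\gamma$ and $\bar\gamma$. Comparing coefficients gives
\[
\pi(x)Z_n(x,y)\le e^{\calE}\pi(y)Z_n(y,x).
\]
By~\eqref{eq:Q}, $Z_n(x,y)Z_n(y,x)=d(x)d(y)Q^{n-1}(x,y)Q^{n-1}(y,x)$. With~\eqref{eq:dbound} we obtain
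\[
Z_n(x,y)\le\frac{e^{\calE/2}}{p_0}\sqrt{\frac{Q^{n-1}(x,y)}{\pi(x)}}\ \sqrt{\pi(y)Q^{n-1}(y,x)} .
\]
Multiply by $(qP)(x)$ and sum over $x$ and $y$. Since $Q$ is stochastic, the Cauchy-Schwarz inequality gives $qA^n\one\le e^{\calE/2}\|qP/\pi\|/p_0$. By Jensen's inequality $\|qP/\pi\|\le\|q/\pi\|$, and the bound follows.

For the last claim, take the walk on $\mathbb Z/s\mathbb Z$, $s\ge3$, which holds with probability $1/2$ and steps forward and backward with probabilities $a>b>0$. Here $\pi$ is uniform and $\calE=(s-1)\log(a/b)$. Let $d$ vanish at $0$ and be constant elsewhere, which is allowed by continuity. On $\{1,\dots,s-1\}$ the matrix $A(x,y)(b/a)^{(y-x)/2}$ is symmetric, tridiagonal and Toeplitz, so its Perron-Frobenius eigenvector depends only on $s$. Hence $A^n(1,s-1)\to\epsilon_s(a/b)^{(s-2)/2}$ as $n\to\infty$, where $\epsilon_s>0$ depends only on $s$. Taking $q=\pi$ and letting $b\to0$, we see that the coefficient of $\calE$ must be at least $(s-2)/(2s-2)$, for every $s$.
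\end{proof}

\section{Chernoff Bound}\label{sec:chernoff}

The examples for Theorem~\ref{thm:chernoff}(c) come from the next lemma, proved in Appendix~\ref{app:cycle}.

\begin{lemma}\label{lem:cycle}
On $\mathbb Z/s\mathbb Z$ with $s\ge3$, let $P(x,x)=p_x\in(0,1)$ and $P(x,x+1)=1-p_x$. Then $\beta=s-2$. If the $p_x$ are all equal, then $\liminf_nK_n/n^{s-2}>0$. If they are pairwise distinct, then $K_n=O(n^{s-3})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:chernoff}]
(a) Conditioning on the chain gives
\[
\E_q\left[e^{\theta\sum_kY_k}\right]=\E_q\left[e^{\sum_kf_\theta(X_k)}\right]\le M_ne^{n\Lambda(f_\theta)},
\]
so Markov's inequality proves~\eqref{eq:chernoff} with $K=M_n$. Conversely, take any $d>0$, scaled this time so that $d<1$, and let $\lambda_x$ be the Bernoulli law with mean $d(x)$. Then $\Pr_x(\sum_kY_k\ge n)=(A^n\one)(x)$. Moreover
\[
\theta-\Lambda(f_\theta)=-\log\rho\left(P\diag\left(d+(1-d)e^{-\theta}\right)\right)
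\]
increases to $-\log\rho(A)$ as $\theta\to\infty$. So~\eqref{eq:chernoff} at $\mu=1$ reads $(A^n\one)(x)\le K\rho(A)^n$, which forces $K\ge M_n$.

(b) For each $f$, Markov's inequality gives
\[
\Pr_q(\nu_n\in F)\le M_n\exp\Big\{-n\min_{\nu\in F}\big(\nu(f)-\Lambda(f)\big)\Big\} .
\]
The function $\nu(f)-\Lambda(f)$ is continuous, affine in $\nu$ and concave in $f$, and $F$ is compact and convex. By the minimax theorem of~\cite{Sion58}, the supremum over $f$ and the minimum over $\nu$ can be exchanged.

(c) Clearly $1\le K_n\le M_n$. Replacing $f$ by $\theta f-\Lambda(\theta f)$, we see that $K_n$ is also the best constant in
\begin{equation}\label{eq:weak}
\Pr_x(S_n\ge r)\le K_ne^{-r},\quad\text{for all } x\in S,\ r\in\R,\text{ and } f\text{ with }\Lambda(f)=0 .
\end{equation}
For such $f$ we have $S_n\le n\log(1/p)$ by~\eqref{eq:dbound}, and so
\[
\E_x\left[e^{S_n}\right]\le1+\int_0^{n\log(1/p)}e^r\Pr_x(S_n\ge r)\,dr\le K_n\big(1+n\log(1/p)\big).
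\]
Theorem~\ref{thm:main} now gives both bounds, and Lemma~\ref{lem:cycle} shows that both orders occur.
\end{proof}

\section{Continuous Time}\label{sec:cont}

In continuous time no assumption beyond irreducibility is needed. Let $L$ be an irreducible generator on $S$, and define $\beta$ from its graph with all loops added. If there is no one-way arc, define $\calE$ with rates in place of probabilities. Let $\lambda(f)$ be the largest real eigenvalue of $L+\diag(f)$.

\begin{corollary}\label{cor:cont}
There is a constant $C=C(L)$ such that for all $f$, $q$ and $T>0$,
\[
\E_q\exp\int_0^Tf(X_u)\,du\le C(1+T)^\beta e^{T\lambda(f)},
\]
and this fails for every smaller exponent. If there is no one-way arc, the prefactor can be taken to be $e^{\calE/2}\|q/\pi\|$.
\end{corollary}
\begin{proof}
For large $n$ the matrix $P_n:=I+(T/n)L$ is stochastic, with diagonal at least $1/2$. We have $(P_n\diag(e^{Tf/n}))^n\to e^{T(L+\diag f)}$, and the spectral radii converge as well. It is therefore enough to bound the prefactor of $P_n$ at time $n$, as $n\to\infty$. For the last claim this is done by Theorem~\ref{thm:twoway}, since $P_n$ has the same $\pi$ and $\calE$ as $L$, and its diagonal tends to $1$.

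In general, take a path with $k$ states and a balanced map attaining $c(U_\gamma)$. On each cycle of the map, turn a uniformly chosen state into a fixed point. This preserves balance and the number of cycles. The new map $\Psi$ moves exactly $k-\cyc(\Psi)$ states, so
\[
P_n(\Psi)\,n^{-\cyc(\Psi)}\ge\epsilon\,n^{-k}T^{k-\cyc(\Psi)}
\]
for some $\epsilon=\epsilon(L)>0$. Thus $\kappa_n(U_\gamma)\ge\epsilon n^{-k}T^{k-c(U_\gamma)}$, while $P_n(\gamma)=O((T/n)^{k-1})$. It follows that $\Gamma_n=O((1+T)^\beta)$, and Theorem~\ref{thm:weighted} gives the bound.

Suppose that the bound holds with an exponent $b$. Taking $f=0$ shows that $b\ge0$. Rescale time so that $P:=I+L$ is stochastic and satisfies A1. Given $d>0$ with $\rho(A)=1$, put $D:=\diag(d)$ and $f:=1-1/d$. Then $L+\diag(f)=P-D^{-1}$ annihilates the positive vector $Dv$, so $\lambda(f)=0$. Let $\delta:=p/n$ and $t:=n/(n+1)$. By~\eqref{eq:dbound}, $D_\delta:=(D^{-1}+\delta I)^{-1}\ge tD$. Hence, entrywise,
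\[
\sum_{m\ge1}t^mA^m\le\sum_{m\ge1}(PD_\delta)^m=P\left(\delta I+D^{-1}-P\right)^{-1}=P\int_0^\infty e^{-\delta T}e^{T(L+\diag f)}\,dT .
\]
So $R_x(t)=O(n^{b+1})$ uniformly in $d$. Lemma~\ref{lem:coef}(a) gives $M_n=O(n^b)$, and Theorem~\ref{thm:main} gives $b\ge\beta$.
\end{proof}

\begin{appendices}

\section{Near Monotonicity of the Prefactor}\label{app:mono}

In both appendices the \emph{weight} of a walk $(x_0,\dots,x_m)$ is $\prod_{i=1}^mA(x_{i-1},x_i)$. We lengthen walks at a state to which they can return at bounded cost. The lower bound on the renewal sequence used for this is of the kind studied by~\cite{Bloomfield71}.

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
By Theorem~\ref{thm:weighted}, $M_m$ is finite. Choose $d>0$ and $x_0$ with $\rho(A)=1$ and $(A^m\one)(x_0)\ge M_m/2$. For some set $W$, the walks from $x_0$ with $\{x_1,\dots,x_m\}=W$ have total weight at least $2^{-s-1}M_m$. Set $d$ to zero outside $W$. The spectral radius then lies in $(0,1]$, so restoring the normalization $\rho(A)=1$ does not decrease the weights of these walks.

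Choose a strongly connected component $W'$ of $W$ with $\rho(A_{W'})=1$. Define $Q$ on $W'$ by~\eqref{eq:Q}, using the positive eigenvector of $A_{W'}$. Let $\nu$ be its stationary distribution, and pick $z$ with $\nu(z)\ge1/s$. By Jensen's inequality,
\[
\sum_{x\in W'}\nu(x)\log d(x)=\sum_{x,y\in W'}\nu(x)Q(x,y)\log\frac{Q(x,y)}{P(x,y)}\ge0 .
\]
With~\eqref{eq:dbound} this gives $\nu(z)\log d(z)\ge\log p$. So $d(z)\ge p^s$, and $Q(z,z)\ge\eta:=p^{s+1}$.

Let $u_j:=A^j(z,z)=Q^j(z,z)\le1$, and let $\tau$ be the return time to $z$ under $Q$. Then $\Pr(\tau=1)\ge\eta$ and $\E\tau=1/\nu(z)\le s$. The renewal equation gives $u_j\ge\Pr(\tau\le j)\min_{i<j}u_i$. By induction, and since $\log(1-a)\ge-a/(1-a)$,
\[
u_j\ge\prod_{i\ge1}\Pr(\tau\le i)\ge\exp\Big\{-\frac1\eta\sum_{i\ge1}\Pr(\tau>i)\Big\}\ge e^{-s/\eta}.
\]

Consider the walks of length $\ell$ from $x_0$ that visit $z$ at a positive time. Cutting at the first and last such visits, their total weight is
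\[
\sum_{i\ge1,\ j\ge0,\ i+j\le\ell}\alpha_i\,u_{\ell-i-j}\,\alpha'_j ,
\]
where $\alpha_i,\alpha'_j\ge0$ do not depend on $\ell$. For $\ell=m$ this is at least $2^{-s-1}M_m$, because $z\in W$. For $\ell=n$ every term of that sum is still present, and is at least $e^{-s/\eta}$ times as large. By~\eqref{eq:Mn}, $M_n\ge e^{-s/\eta}2^{-s-1}M_m$.
\end{proof}

\section{The Directed Cycle}\label{app:cycle}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
The path $(1,\dots,s-1)$ has $c=s-1$, so $\beta=s-2$ by Theorem~\ref{thm:beta}(a). If $p_x=p_0$ for all $x$, take $f=\one_{S\setminus\{0\}}$ and $\mu=1$. Then $\Lambda^*(1)=-\log p_0$, and
\[
\Pr_0(S_n\ge n)\ge\binom{n-1}{s-2}(1-p_0)^{s-1}p_0^{\,n-s+1},
\]
which proves the claim in this case.

Now let the $p_x$ be distinct, and let $d=e^f$ with $\Lambda(f)=0$. Implied constants depend only on $P$. We show that, for every $r$, the walks of length $n$ with $S_n\in[r,r+1)$ have total weight $O(n^{s-3})$. The probability of a walk is $e^{-S_n}$ times its weight, so summing over the intervals $[r+j,r+j+1)$, $j\ge0$, then gives~\eqref{eq:weak} with a constant $O(n^{s-3})$.

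Put $a_z:=p_zd(z)\le1$. The equation $\det(I-A)=0$ reads
\begin{equation}\label{eq:lap}
\prod_z(1-a_z)=\prod_z(1-p_z)d(z),
\end{equation}
so $g:=\min_z(1-a_z)>0$. Split $(x_1,\dots,x_n)$ into maximal runs at one state. Give a run of length $\ell$ at $z$ the weight $(1-p_z)d(z)a_z^{\ell-1}$, which is $O((1-g)^{\ell-1})$. The weight of the walk is at most $1/p$ times the product of the weights of its runs. Write the number of runs as $k+js$ with $0\le k<s$. Call the first $k$ runs the \emph{head}, and group the others into $j$ \emph{laps} of $s$ runs. There are only $s^2$ choices of $x_1$ and $k$, so we fix both.

By~\eqref{eq:lap} the weights of all possible laps sum to $1$. Under this law the length $\tau$ of a lap is a sum of independent geometric variables with parameters $1-a_z$. Conditioning on all of them but one with parameter $g$ shows that $\Pr(\tau=i)\le g\Pr(\tau\ge i)$. Let $u_m$ be the total weight of the sequences of laps of total length $m$. Then $u_0=1$, and for $m\ge1$
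\[
u_m=\sum_{i=1}^mu_{m-i}\Pr(\tau=i)\le g\sum_{i=1}^mu_{m-i}\Pr(\tau\ge i)=g .
\]
Suppose that $i$ runs of the head have free lengths and the others have length one. Treating $j=0$ and $j\ge1$ separately, the total weight of such walks is
\begin{equation}\label{eq:head}
O\left(n^{\max\{i-1,0\}}+g\min\{n,1/g\}^i\right)=O\left(n^{\max\{i-1,0\}}\right).
\end{equation}
If $k\le1$ this is $O(1)$, and we are done.

If $k\ge2$, name the states of the first two runs $x$ and $y$ so that $a_x\ge a_y$. Fix everything except the way these two runs share their total length. Moving one step from $x$ to $y$ multiplies the product of the run weights by $a_y/a_x$, and adds $\log(d(y)/d(x))$ to $S_n$. Now
\[
\left|\log\frac{a_y}{a_x}-\log\frac{d(y)}{d(x)}\right|=\left|\log\frac{p_y}{p_x}\right|\ge2\eta
\]
for some $\eta=\eta(P)>0$. So either $a_y/a_x\le e^{-\eta}$, or at most $1+1/\eta$ ways of sharing have $S_n\in[r,r+1)$. In both cases, the ways of sharing with $S_n\in[r,r+1)$ have total weight at most a constant times that of the one in which the run at $y$ has length one. We may therefore apply~\eqref{eq:head} with $i=k-1\le s-2$, which gives $O(n^{s-3})$.
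\end{proof}

\end{appendices}

\end{document}
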